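Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Functionals of M-processes and the limits of adaptation

**Abstract**

We estimate the centre of an unknown symmetric density by applying a translation equivariant functional to an M-process. If the process has its usual Gaussian limit on a small family of log-concave perturbations of the normal law, no Lipschitz functional is efficient throughout that family. For monotone scores and Lipschitz constant $L$, the largest excess risk is at least of order $L^{-4/3}$, and a suitable class of scores attains this order. The obstruction disappears when weak convergence is given up. One fixed infimum of suprema of shifted M-estimators is efficient at every symmetric, absolutely continuous, log-concave density whose score has a moment of order greater than two.

**Résumé**

**Fonctionnelles de M-processus et limites de l'adaptation.** Si un M-processus admet sa limite gaussienne usuelle sur une petite famille de perturbations de la loi normale, aucune fonctionnelle lipschitzienne équivariante n'est efficace sur toute cette famille. Nous quantifions la perte et montrons qu'elle peut disparaître sans la convergence faible.

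## Version française abrégée

On estime un centre de symétrie au moyen d'une fonctionnelle équivariante et $L$-lipschitzienne d'un M-processus. Sous l'hypothèse de convergence faible (A) et pour des scores monotones, l'excès de risque maximal est au moins d'ordre $L^{-4/3}$ (Théorème 2.1). Cet ordre est atteint pour une classe convenable (Théorème 2.2). Sans l'hypothèse (A), une seule fonctionnelle croissante atteint, sous des conditions de moments, la variance du meilleur M-estimateur convexe (Théorème 2.3).

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f(\cdot-\theta_0)$, where $f$ is unknown, even and absolutely continuous. Write $P_f\psi=\int\psi f$, $\|\psi\|_f^2=P_f\psi^2$ and $\mathbb P_n\psi=n^{-1}\sum_i\psi(X_i)$. The score of $f$ is $s_f=-f'/f$, and we assume $I(f)=\|s_f\|_f^2<\infty$.

An odd function $\psi$ defines an M-estimator $\hat\theta_{n,\psi}$, a zero or point of sign change of $\theta\mapsto\mathbb P_n\psi(\cdot-\theta)$. A class $\mathcal F$ of such functions defines the M-process $\Theta_n=\{\hat\theta_{n,\psi};\ \psi\in\mathcal F\}$.

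Chebana [1] gave conditions for the weak convergence of this process. His purpose was to build estimators $\Phi(\Theta_n)$ from regular functionals $\Phi$, such as weighted means, suprema and infima. Portier [6] studied weak convergence and efficiency for general Z-estimators indexed by their criterion.

Since van Eeden [9] and Stone [7], it has been known that the variance $1/I(f)$ can be reached without knowing $f$. Chen et al. [2] reach efficiency bounds by averaging many estimators with optimal weights. Feng et al. [3] learn the best convex loss by score matching. Wang and Gao [10] combine mid-summaries to obtain the best rate, up to constants, at each symmetric log-concave density. Such methods may use the whole sample to select a score or weights, whereas $\Phi(\Theta_n)$ sees only the values of the estimators. To our knowledge, the cost of this restriction for general Lipschitz functionals has not been determined.

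Our goal is to find this cost. It is positive whenever the weak convergence in [1] holds near the normal law, whatever the class $\mathcal F$. We find its optimal order for monotone scores. We then show that suprema and infima suffice for full adaptation if the class is so large that weak convergence fails.

## 2. Results

Put $a_f(\psi)=P_f(\psi s_f)$. For monotone $\psi\in L^2(P_f)$ this equals $\int f\,d\psi$. Let $\mathcal M$ be the set of odd nondecreasing functions bounded by $1$, and let $\mathrm{id}(x)=x$. The excess risk of an estimator $T_n$ is

$$\Delta(f)=\lim_{K\to\infty}\limsup_{n\to\infty}E\min\{K,n(T_n-\theta_0)^2\}-\frac1{I(f)},$$

with outer expectations if necessary.

Let $\varphi$ be the standard normal density and fix $0<r\le1/2$. Denote by $\mathcal P_r$ the set of densities proportional to $\varphi e^u$, where $u$ is even and $C^2$, vanishes outside $\{1\le|x|\le2\}$, and satisfies $|u''|\le r$. All these densities are log-concave.

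### 2.1. Weakly convergent M-processes

**Hypotheses.**

(A) The class $\mathcal F\subset L^2(P_\varphi)$ consists of odd functions. For every $f\in\mathcal P_r$, $a_f$ does not vanish on $\mathcal F$, and $\sqrt n(\Theta_n-\theta_0)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process $G_f$ with covariance $P_f(\psi\chi)/\{a_f(\psi)a_f(\chi)\}$.

(B) The maps $\Phi_n:\ell^\infty(\mathcal F)\to\mathbb R$ are $L$-Lipschitz, and $\Phi_n(z+c)=\Phi_n(z)+c$ for all constants $c$. In particular $L\ge1$.

**Theorem 2.1.** *Assume (A) and (B). Let $T_n=\Phi_n(\Theta_n)$ and $w=E\sup_{\mathcal F}|G_\varphi|$. There is $c_r>0$, depending only on $r$, such that*

$$\sup_{f\in\mathcal P_r}\Delta(f)\ge c_r(Lw^2)^{-2}.\tag{1}$$

*If every $\psi\in\mathcal F$ is nondecreasing, then*

$$\sup_{f\in\mathcal P_r}\Delta(f)\ge c_r(Lw)^{-4/3}.\tag{2}$$

The exponent of $L$ in (2) is optimal.

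**Theorem 2.2.** *The class $\mathcal F_1=\mathrm{id}+\mathcal M$ satisfies (A). For every $L\ge1$, there is a functional on $\ell^\infty(\mathcal F_1)$, independent of $n$ and satisfying (B), for which*

$$\sup_{f\in\mathcal P_r}\Delta(f)\le CL^{-4/3},$$

*where $C$ is an absolute constant.*

### 2.2. Adaptation without weak convergence

Let $\mathcal F_\infty$ be the class of odd, bounded, strictly increasing $C^2$ functions with bounded first two derivatives. Let $s_f^*$ be the projection of $s_f$ on the closed cone generated by $\mathcal M$ in $L^2(P_f)$, and put $I^*(f)=\|s_f^*\|_f^2$. This is the antitonic information of [3], so $1/I^*(f)$ is the least asymptotic variance of a convex M-estimator. For log-concave $f$, we have $I^*(f)=I(f)$.

**Theorem 2.3.** *There are constants $c_{\alpha,\psi}$, depending neither on $n$ nor on $f$, such that*

$$T_n=\inf_\alpha\sup_{\psi\in\mathcal F_\infty}(\hat\theta_{n,\psi}+c_{\alpha,\psi})\tag{3}$$

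*satisfies*

$$\sqrt n(T_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1/I^*(f))$$

*for every even, absolutely continuous density $f$ such that*

$$\int\big(|x|^\gamma+|s_f(x)|^{2+\gamma}\big)f(x)\,dx<\infty\quad\text{for some }\gamma>0.\tag{4}$$

*The functional in (3) satisfies (B) with $L=1$. It has $\Delta(f)=0$ for every such $f$ that is log-concave, and in particular throughout $\mathcal P_r$.*

### 2.3. Comments on the hypotheses

Hypothesis (A) is the conclusion of Theorem 2.3 in [1], so no weakening of the assumptions of that theorem can escape (1). The density is fixed before $n$ tends to infinity. Thus (1) is not a statement about uniformity of convergence: Stone's estimator has $\Delta=0$ on $\mathcal P_r$.

Every order-preserving, translation equivariant functional satisfies (B) with $L=1$. Hence the conclusion of our Theorem 2.3 fails for every class satisfying (A).

We do not claim that (1) is sharp. The functionals of Theorems 2.2 and 2.3 come from variants of McShane's extension formula [5], and are not proposed as algorithms.

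### 2.4. Example

Consider the regularized Huber scores $\tilde\psi(\cdot/t)$ of [1], with $t$ in a compact subset of $(0,\infty)$. They are monotone and satisfy (A). Weighted means, suprema, infima and their compositions have $L=1$. By (2), their worst-case excess risks have a common positive lower bound, even if the weights depend on $n$.

In contrast, the single estimator (3) is efficient for the normal, logistic and Laplace laws at every scale. For Student laws it matches the best convex M-estimator.

## 3. Proofs

We take $\theta_0=0$. Put

$$h_t(x)=\operatorname{sign}(x)\mathbf 1_{\{|x|>t\}},\qquad \Lambda_n=\log n,\qquad A_n=\log\Lambda_n,\qquad\delta_n=e^{-\sqrt{A_n}}.$$

Note that $a_f(h_t)=2f(t)$ and that $0\le a_f\le\sqrt{I(f)}$ on $\mathcal M$.

### 3.1. Preliminaries

Write $G_f(\psi)=W_f(\psi)/a_f(\psi)$, where $W_f$ is isonormal on the odd functions of $L^2(P_f)$. Put $Z_f=W_f(s_f)/I(f)$. Since $\operatorname{Cov}(G_f(\psi),Z_f)=\operatorname{Var}Z_f$, the process $G_f-Z_f$ is independent of $Z_f$. A functional $\Psi$ satisfying (B) has $\Psi(G_f)=Z_f+\Psi(G_f-Z_f)$. As in the convolution theorem, this gives

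$$E\Psi(G_f)^2-1/I(f)=E\{\Psi(G_f)-Z_f\}^2.\tag{5}$$

**Lemma 3.1.** *If $I(f)<\infty$, then with probability tending to one, for all $\chi,\bar\chi\in\mathcal M$ and $|\theta|\le\Lambda_n^3/\sqrt n$,*

$$\sqrt n\,|\mathbb P_n(\chi-\bar\chi)|\le A_n\max(\delta_n,\|\chi-\bar\chi\|_f)^{1/3},\tag{6}$$

$$\sqrt n\,|\mathbb P_n\chi(\cdot-\theta)-\mathbb P_n\chi+\theta a_f(\chi)|\le\delta_n.\tag{7}$$

*Proof.* Monotone functions bounded by $1$ have bracketing entropy $O(1/\eta)$ at radius $\eta$ [8, Theorem 2.7.5], and so form a Donsker class. For $n^{-1/3}\le\eta\le2$, the bracketing maximal inequality [8, Lemma 3.4.2] gives

$$E\sup\sqrt n\,|(\mathbb P_n-P_f)(\chi-\bar\chi)|\le C\sqrt\eta,$$

the supremum being over pairs of such functions at distance at most $\eta$. Markov's inequality, summed over dyadic $\eta$, proves (6).

Next, $\|\chi(\cdot-\theta)-\chi\|_f^2\le4\|f\|_\infty|\theta|$. The choice $\eta=n^{-1/5}$ therefore controls the random part of (7). By Cauchy–Schwarz, $f$ is Hölder of order $1/2$. Hence $P_f\chi(\cdot-\theta)=-\theta a_f(\chi)+O(|\theta|^{3/2})$ uniformly on $\mathcal M$, which proves (7). ∎

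### 3.2. Proof of Theorem 2.1

We move the density in a direction that depends on the Gaussian noise. This changes $Z_f$ much more than $G_f$. Constants in this proof depend only on $r$.

*Step 1: passage to the limit.* We may assume $\Delta(\varphi)<\infty$. The maps $\Psi_n(z)=\sqrt n\,\Phi_n(z/\sqrt n)$ satisfy (B), and $\Psi_n(0)$ is then bounded. Let $\Psi$ be their pointwise limit along a free ultrafilter. It satisfies (B), and the convergence is uniform on compact sets.

Weak convergence to a tight limit is uniform over test functions with a common bound and Lipschitz constant [8, Section 1.12]. Hence (5) gives

$$E\{\Psi(G_f)-Z_f\}^2\le\varepsilon^2:=\sup_{\mathcal P_r}\Delta\qquad(f\in\mathcal P_r).\tag{8}$$

Rescale the scores so that $a_\varphi(\psi)=1$. Then $1\le\|\psi\|_\varphi\le Cw$.

*Step 2: a family of densities.* Work in $L^2(0,\infty)$, with norm $\|\cdot\|_2$ and white noise $dB$. Fix a nonzero $b\in C_c^\infty(0,1)$. For a large integer $m$, set

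$$b_j(x)=b(m(x-1)-j+1),\qquad q_\sigma=\sqrt{2\varphi}+\eta\sum_{j=1}^m\sigma_jb_j,\qquad\eta=c_0m^{-2}.$$

For small $c_0$, the density proportional to $q_\sigma(|x|)^2$ belongs to $\mathcal P_r$ for all $\sigma\in[-2,2]^m$. The corresponding Gaussian variables can be realized jointly as

$$G_\sigma=\|q_\sigma\|_2\frac{N_\sigma}{D_\sigma},\qquad Z_\sigma=-\rho_\sigma\int q_\sigma'\,dB,$$

where

$$N_\sigma(\psi)=\int\psi q_\sigma\,dB,\qquad D_\sigma(\psi)=-\int\psi\,(q_\sigma^2)',\qquad\rho_\sigma=\frac{\|q_\sigma\|_2}{2\|q'_\sigma\|_2^2}.$$

The covariances of $N_\sigma$ and of $\psi\mapsto\int\psi b_j\,dB$ are dominated by a multiple of that of $N_0=G_\varphi$. By Anderson's inequality these processes have tight versions, and $E\|N_\sigma\|_\infty\le Cw$. We take $N_\sigma$ affine in $\sigma$.

In general $\|D_\sigma-1\|_\infty\le Cw/m$. For monotone scores, $D_\sigma(\psi)=\int_{[0,\infty)}q_\sigma^2\,d\psi$, where $d\psi$ is given mass $\psi(0+)$ at $0$. In that case $\|D_\sigma-1\|_\infty\le C\eta$. Our choices of $m$ will ensure $1/2\le D_\sigma\le2$ in both cases.

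*Step 3: the perturbation.* Let the $\sigma_j$ be independent of one another and of $B$, with density $\cos^2(\pi s/2)$ on $[-1,1]$. This prior is familiar from the van Trees inequality [4]. Put

$$\xi_j=\frac{\int b_j'\,dB}{\|b_j'\|_2},\qquad\omega_j=\operatorname{sign}\xi_j,\qquad\tilde\sigma=\sigma+\delta\omega,\qquad\delta=\frac1{20\sqrt m}.$$

Given $B$, the squared $L^2$ distance between the root densities of $\sigma$ and $\tilde\sigma$ is at most $m\delta^2\pi^2/4$. Thus the laws of $(\sigma,B)$ and $(\tilde\sigma,B)$ are within $\pi/40$ in total variation. By (8) and Markov's inequality, with probability at least $3/4$,

$$|\Psi(G_\sigma)-Z_\sigma|\le4\varepsilon\quad\text{and}\quad|\Psi(G_{\tilde\sigma})-Z_{\tilde\sigma}|\le4\varepsilon.\tag{9}$$

We also have

$$Z_\sigma-Z_{\tilde\sigma}=\rho_{\tilde\sigma}\delta\eta\sqrt m\,\|b'\|_2\sum_j|\xi_j|+(\rho_{\tilde\sigma}-\rho_\sigma)\int q_\sigma'\,dB.$$

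Here the $\xi_j$ are independent standard normal variables, $\rho_{\tilde\sigma}\ge c$, and $|\rho_{\tilde\sigma}-\rho_\sigma|\le C\delta\eta m$. So for large $m$, with probability at least $3/4$,

$$|Z_\sigma-Z_{\tilde\sigma}|\ge c\delta\eta m^{3/2}.\tag{10}$$

*Step 4: the change in the process.* We claim that, with probability at least $3/4$,

$$\|G_{\tilde\sigma}-G_\sigma\|_\infty\le C\delta\eta K,\tag{11}$$

where $K=w$ for monotone scores and $K=w^2\sqrt m$ in general. The left side is at most

$$C\|N_{\tilde\sigma}-N_\sigma\|_\infty+C\|N_\sigma\|_\infty\big(\|D_{\tilde\sigma}-D_\sigma\|_\infty+\delta\eta\big).$$

For monotone scores, $\|D_{\tilde\sigma}-D_\sigma\|_\infty\le C\delta\eta$. Writing $M_j(t)=\int_t^\infty b_j\,dB$, we have

$$(N_{\tilde\sigma}-N_\sigma)(\psi)=\delta\eta\int_{[0,2]}\sum_j\omega_jM_j(t)\,d\psi(t).$$

The mass of $d\psi$ on $[0,2]$ is bounded because $a_\varphi(\psi)=1$. Moreover,

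$$\sup_t\Big|\sum_j\omega_jM_j(t)\Big|\le\max_k\Big|\sum_{j\ge k}\omega_jM_j(0)\Big|+\max_j\sup_t|M_j(t)|.$$

Since $\int b_jb_k'=0$ for all $j,k$, the independent variables $M_j(0)$ are independent of $\omega$. By Doob's inequality, each term on the right has second moment at most $4\sum_j\|b_j\|_2^2\le C$. Markov's inequality gives (11).

For general scores, expanding $D$ gives, uniformly in $\psi$,

$$(D_{\tilde\sigma}-D_\sigma)(\psi)=-2\delta\eta\sum_j\omega_j\int\psi q_0b_j'+O(\delta\eta w).$$

The sum equals $\sqrt{\pi m/2}\,\|b'\|_2\,E[N_0(\psi)\mid\omega]$. Hence $E\|D_{\tilde\sigma}-D_\sigma\|_\infty\le C\delta\eta w\sqrt m$.

Next write

$$\int\psi b_j\,dB=Y_j(\psi)+\xi_j\frac{\int\psi b_jb_j'}{\|b_j'\|_2},$$

where $(Y_j)$ is independent of $(\xi_j)$. Anderson's inequality, applied given $\omega$, yields $E\|\sum_j\omega_jY_j\|_\infty\le Cw$. By Cauchy–Schwarz, the remaining terms contribute at most $Cw(\sum_j\xi_j^2)^{1/2}$. Thus $E\|N_{\tilde\sigma}-N_\sigma\|_\infty\le C\delta\eta w\sqrt m$, and (11) follows again.

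*Step 5: conclusion.* The events (9), (10) and (11) intersect, so

$$8\varepsilon\ge\delta\eta(cm^{3/2}-CLK).$$

For a large constant $C'$, take $m=\lceil C'Lw^2\rceil$ in general and $m=\lceil C'(Lw)^{2/3}\rceil$ for monotone scores. Then $\varepsilon\ge c'/m$, which proves (1) and (2). ∎

### 3.3. Proof of Theorem 2.2

By Lemma 3.1, uniformly in $\chi\in\mathcal M$,

$$\hat\theta_{n,\mathrm{id}+\chi}=\frac{\mathbb P_n(\mathrm{id}+\chi)}{1+a_f(\chi)}+o_P(n^{-1/2}).$$

Since $\mathcal F_1$ is Donsker, (A) holds.

*Step 1: reading the density from a path.* Consider pairs $(W,f)$, where $f\in\mathcal P_r$ and $W$ is a linear form on the span of $\mathrm{id}$ and $\mathcal M$, bounded on $\mathcal M$. For such a pair put

$$\alpha(\chi)=1+a_f(\chi)\in[1,2],\qquad z(\chi)=\frac{W(\mathrm{id}+\chi)}{\alpha(\chi)},$$

$$V=W-W(\mathrm{id})a_f,\qquad v=\sup_{\mathcal M}|V|.$$

Then $y=z-z(0)$ satisfies

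$$y(\chi)=\frac{V(\chi)}{\alpha(\chi)},\qquad y(\chi/2)=\frac{\alpha(\chi)}{1+\alpha(\chi)}\,y(\chi).$$

Mark a second pair with tildes and put $d=\|z-\tilde z\|_\infty$. The second identity gives $|(\alpha-\tilde\alpha)V|\le Cd$ on $\mathcal M$. The first then gives $|V-\tilde V|\le Cd$ there.

Choose $\chi_0$ with $|V(\chi_0)|\ge v/2$. For each $\chi$, either $|V(\chi)|\ge v/4$ or $|V((\chi+\chi_0)/2)|\ge v/8$. Since $\alpha-\tilde\alpha$ is linear, in both cases $v|(\alpha-\tilde\alpha)(\chi)|\le Cd$. Taking $\chi=h_t$, we obtain

$$\sup_{\mathcal M}|V-\tilde V|\le Cd,\qquad v\|f-\tilde f\|_\infty\le Cd.\tag{12}$$

*Step 2: discretized scores.* For $f\propto\varphi e^u$ and $m\in\{1,2,4,\dots\}$, put

$$t_j=1+j/m,\qquad e_j=h_{t_{j-1}}-h_{t_j},\qquad g_m=m\sum_{j=1}^m\{u(t_j)-u(t_{j-1})\}e_j.$$

The function $g_m$ is a difference of two members of $\mathcal M$. It satisfies $|a_f(g_m)|\le1/4$ and $|g_m-u'|\le1/m$. Define

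$$U_m=\frac{W(\mathrm{id}-g_m)}{1-a_f(g_m)}=z(0)-\frac{V(g_m)}{1-a_f(g_m)}.$$

Corresponding coefficients of $g_m$ and $\tilde g_m$ differ by at most $Cm\|f-\tilde f\|_\infty$. So do $a_f(g_m)$ and $a_{\tilde f}(\tilde g_m)$. Also $|V(g_m)|\le2v$. Therefore (12) gives

$$|U_m-\tilde U_m|\le C_1m(1+R_m)d,\qquad R_m=v^{-1}\sum_j|V(e_j)|,\tag{13}$$

where $R_m=0$ if $v=0$. The factor $R_m$ involves only one of the two pairs.

*Step 3: extension.* Let $m_*=m_*(W,f)$ be the largest dyadic $m$ with $C_1m(1+R_m)\le L$, or $1$ if there is none. Note that $U_1=z(0)$. By (13), any two pairs satisfy $|U_m-\tilde U_m|\le Ld$ at $m=\max(m_*,\tilde m_*)$. Hence

$$\Phi(\zeta)=\inf_{(W,f)}\Big\{\sup_{m\ge m_*}U_m+L\|\zeta-z\|_\infty\Big\}$$

satisfies, at every pair,

$$\inf_{m\ge m_*}U_m\le\Phi(z)\le\sup_{m\ge m_*}U_m.\tag{14}$$

Thus $\Phi$ is finite and $L$-Lipschitz.

Replacing $W$ by $cW+c'a_f$, with $c>0$, leaves $m_*$ unchanged and transforms $z$ and $U_m$ by $x\mapsto cx+c'$. Consequently $\Phi(c\zeta+c')=c\Phi(\zeta)+c'$. So (B) holds, and $\sqrt n\,\Phi(\Theta_n)$ converges in law to $\Phi(G_f)$.

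*Step 4: risk.* Take $W=W_f$. The formula $W_f(\chi)=\int_{[0,\infty)}W_f(h_t)\,d\chi(t)$ provides a linear version that is bounded on $\mathcal M$. The centred normal variables $U_m-Z_f$ and $V(e_j)$ have standard deviations at most $C/m$ and $C/\sqrt m$ respectively.

Nine fixed distinct functions $h_t$ are linearly independent modulo $\mathrm{id}$, and $f\ge c\varphi$. The corresponding values of $V$ therefore have a joint density that is bounded uniformly in $f$. This gives $Ev^{-8}\le C$. By Cauchy–Schwarz, $ER_m^4\le Cm^2$, so

$$P(m_*\le m)\le P\{2C_1m(1+R_{2m})>L\}\le Cm^6/L^4.$$

Finally, (5), (14) and Cauchy–Schwarz yield

$$\Delta(f)\le\sum_mE[(U_m-Z_f)^2;\ m_*\le m]\le C\sum_mm^{-2}\min(1,m^3/L^2)\le CL^{-4/3},$$

where the sums run over dyadic $m$. ∎

### 3.4. Proof of Theorem 2.3

The idea is to compare two typical samples of comparable sizes. If one M-process lies below the other up to a shift of order $n^{-1/2}$, their extreme observations force the two densities to be close.

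**Target estimator.** Let $\psi_{f,n}$ be the $L^2(P_f)$ projection of $s_f$ on the convex set $A_n^{-1}\tanh+A_n\mathcal M$, which is closed by Helly's theorem. It minimizes on that set the score matching criterion used in [3],

$$Q_f(\psi)=P_f\psi^2-2\int f\,d\psi.$$

It is within $2/A_n$ of the projection on $A_n\mathcal M$, so it converges to $s_f^*$. Also $a_f(s_f^*)=I^*(f)$, which is positive because $a_f(\tanh)>0$.

For $x\in\mathbb R^n$ and a density $f$, put

$$S_x(\psi,\theta)=\sum_i\psi(x_i-\theta),\qquad \mu_x(\psi)=\frac{S_x(\psi,0)}{na_f(\psi)},\qquad U(x,f)=\mu_x(\psi_{f,n}).$$

For a sample $X$ from $f$, it follows that

$$\sqrt n\,U(X,f)\xrightarrow{\mathcal D}\mathcal N(0,1/I^*(f)).\tag{15}$$

**Typical pairs.** As $t$ decreases from infinity, $D_x(t)=\sum_ih_t(x_i)$ traces a walk whose steps are the signs of the observations, taken in decreasing order of modulus. Let $E_x(p,q)$ be the indicator that this walk reaches $p$ before $-q$. Put

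$$J_n=\sqrt{\Lambda_n},\qquad k_n=\lceil e^{3J_n}\rceil,\qquad\lambda_n=1+\Lambda_n^{-1/5}.$$

For large $n$, call $(x,f)$ *typical* if the following conditions hold.

(T1) $I(f)\le A_n$, $a_f(\tanh)\ge1/A_n$, and $P_f(|X|>\Lambda_n^{1/10})\le\delta_n$.

(T2) The empirical measure of $x$ satisfies (6) and (7).

(T3) The gaps between the $k_n+1$ largest moduli exceed $\Lambda_n^3/\sqrt n$.

(T4) The walk leaves $(-\lceil e^{J_n}\rceil,\lceil2e^{J_n}\rceil)$ within $k_n$ steps, and for $\lambda\in\{1,\lambda_n\}$,

$$\Big|\frac1{J_n}\int_0^{J_n}E_x(\lceil\lambda e^s\rceil,\lceil e^s\rceil)\,ds-\frac1{1+\lambda}\Big|\le\Lambda_n^{-2/9}.$$

**Lemma 3.2.** *Under (4), the pair $(X,f)$ is typical with probability tending to one.*

*Proof.* Condition (T1) holds for large $n$ by Markov's inequality, and (T2) is Lemma 3.1.

For (T3), let $H(t)=P_f(|X|>t)$ and $p=2+\gamma$. Hölder's inequality gives $f(t)\le CH(t)^{1-1/p}$, so $H^{1/p}$ is Lipschitz. The variables $H(|X_i|)$ are uniform. With probability tending to one, the $k_n+1$ smallest of them are below $k_n^2/n$ and have gaps exceeding $1/(nk_n^2)$. The gaps in (T3) are then at least $ck_n^{-4}n^{-1/p}$. This suffices because $k_n=n^{o(1)}$ and $p>2$.

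For (T4), symmetry makes the walk a simple random walk, which we extend indefinitely. Its mean exit time from the stated interval is $O(e^{2J_n})=o(k_n)$. For $s\le s'$, condition on the walk up to its exit at scale $s$. By the gambler's ruin formula, the integrand at $s'$ has conditional mean $(1+\lambda)^{-1}+O(e^{s-s'})$. The expression in (T4) therefore has mean square $O(1/J_n)$, and Chebyshev's inequality finishes the proof. ∎

Write $z_x\in\ell^\infty(\mathcal F_\infty)$ for the M-process of $x$.

**Lemma 3.3.** *Let $(x,f)$ and $(y,g)$ be typical, with sizes $n$ and $n'$. Put $N=\min(n,n')$ and $d=\sup_{\mathcal F_\infty}(z_x-z_y)$. Then, uniformly over such pairs,*

$$U(x,f)\le U(y,g)+d+o(N^{-1/2}).$$

*Proof.* Write $A=A_N$ and $\Lambda=\Lambda_N$, and take $N$ large. The quantity $\mu_y$ is computed with the density $g$.

*Step 1: consequences of the ordering.* For every bounded, odd, nondecreasing $\psi$,

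$$S_x(\psi,\theta)>0\ \Longrightarrow\ S_y(\psi,\theta-d)\ge0.\tag{16}$$

This is immediate for $\psi\in\mathcal F_\infty$. It extends by approximating $\psi$ at the finitely many arguments involved.

Let $\mathcal H$ be the set of $\chi\in\mathcal M$ such that $\chi-A^{-3}\tanh$ is nondecreasing. On $\mathcal H$ we have $a_f\ge A_n^{-4}$ and $|\mu_x|\le A_n^5/\sqrt n$. Also $|U(x,f)|\le A_n^5/\sqrt n$. The analogous bounds hold for $y$.

By (7), $S_x(\chi,\cdot)$ is positive at $\mu_x(\chi)-2\delta_nA_n^4/\sqrt n$, and $S_y(\chi,\cdot)$ is negative at $\mu_y(\chi)+2\delta_{n'}A_{n'}^4/\sqrt{n'}$. Thus (16) gives

$$\mu_x(\chi)\le\mu_y(\chi)+d+o(N^{-1/2})\qquad(\chi\in\mathcal H).\tag{17}$$

Suppose first that $\max(n,n')\ge N\Lambda$. For the larger sample, both $U$ and $\sup_{\mathcal H}|\mu|$ are $o(N^{-1/2})$. The target score of the smaller sample, divided by $2A$, belongs to $\mathcal H$. Applying (17) to it proves the lemma in this case.

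We may therefore assume $n,n'\le N\Lambda$. The lemma is trivial if $d>\Lambda/\sqrt N$, and (17) excludes $d<-\Lambda/\sqrt N$. So assume $|d|\le\Lambda/\sqrt N$.

*Step 2: comparison of the walks.* Put $\tau=\Lambda^2/\sqrt N$. For $\chi,\bar\chi\in\mathcal H$, define

$$\kappa_+=\frac{S_y(\chi,\tau-d)}{S_x(\chi,\tau)},\qquad\kappa_-=\frac{S_y(\bar\chi,-\tau-d)}{S_x(\bar\chi,-\tau)}.$$

By (T2), both sums in $\kappa_+$ are negative, both sums in $\kappa_-$ are positive, and

$$\kappa_+=\frac{n'a_g(\chi)}{na_f(\chi)}\{1+O(\Lambda^{-1})\},\qquad\kappa_-=\frac{n'a_g(\bar\chi)}{na_f(\bar\chi)}\{1+O(\Lambda^{-1})\}.\tag{18}$$

In particular $\Lambda^{-2}\le\kappa_\pm\le\Lambda^2$.

Call $t>2\tau$ *clear* if it is at distance more than $2\tau$ from every modulus in both samples. For clear $t$ and $|\theta|\le2\tau$, we have $S_x(h_t,\theta)=D_x(t)$, and likewise for $y$.

Apply (16) to $h_t+c\chi$ at $\theta=\tau$, and to $h_t+c\bar\chi$ at $\theta=-\tau$. Optimizing over $c>0$ gives, for clear $t$,

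$$D_y(t)\ge\kappa_+D_x(t)\ \text{ if }D_x(t)>0,\qquad D_y(t)\ge\kappa_-D_x(t)\ \text{ if }D_x(t)\le0.\tag{19}$$

Let $p,q,p',q'$ be positive integers with $p'<\kappa_+p$ and $q'>\kappa_-q$. Suppose that $(-q,p)$ and $(-q',p')$ lie within the intervals of (T4) for $x$ and $y$ respectively. We claim that

$$E_x(p,q)\le E_y(p',q').\tag{20}$$

Otherwise the first walk exits at $p$ and the second at $-q'$. Let $t_1$ be the larger of the two moduli at which these exits occur. By (T3), $t_1>10\tau$, and each sample has at most one modulus in $[t_1-10\tau,t_1]$. One of these moduli is $t_1$ itself. Hence one of $t_1-3\tau$ and $t_1-8\tau$ is clear.

At that point $D_x\in[-q,p]$ and $D_y\in[-q',p']$, and either $D_x=p$ or $D_y=-q'$. Both alternatives contradict (19). This proves (20).

*Step 3: comparison of the densities.* Let $\lambda=\lambda_{n'}$, and suppose that $\kappa_+\ge\lambda^3\kappa_-$. Put $\kappa=\lambda\kappa_-$. For $3\log\Lambda\le s\le J_N-3\log\Lambda$, inequality (20) applies with

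$$p=q=\lceil e^s\rceil,\qquad p'=\lceil\lambda\kappa e^s\rceil,\qquad q'=\lceil\kappa e^s\rceil.$$

Indeed, $(\lambda-1)e^s\min(1,\kappa_-)>1$ absorbs the rounding, and $s+\log\kappa\in[0,J_{n'}]$. Integrating over $s$ and using (T4), we obtain

$$\frac12\le\frac1{1+\lambda}+O(\Lambda^{-2/9}).$$

This is impossible, since $\lambda-1\sim\Lambda^{-1/5}$. Thus $\kappa_+<\lambda^3\kappa_-$.

As $\chi$ and $\bar\chi$ were arbitrary, (18) shows that, uniformly on $\mathcal H$,

$$a_g=\rho\,a_f\{1+O(\Lambda^{-1/5})\},\qquad\rho=\frac{a_g(\tanh)}{a_f(\tanh)}=O(A^2).$$

Evaluating at $(\tanh+h_t)/2$ gives $\|g-\rho f\|_\infty=O(A^3\Lambda^{-1/5})$.

Call a quantity *negligible* if it is uniformly $O(A^{-j})$ for every $j$. The last bound and the tail condition in (T1) make $\|g-\rho f\|_1$ negligible. Since $f$ and $g$ are densities, $|\rho-1|$ is negligible. Hence so are $\|g-f\|_1$ and $\|g-f\|_\infty$.

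*Step 4: comparison of the target scores.* The difference $A_n-A_{n'}$ is also negligible. Therefore the criteria

$$Q_f(A_n^{-1}\tanh+A_n\chi)\quad\text{and}\quad Q_g(A_{n'}^{-1}\tanh+A_{n'}\chi)$$

differ negligibly, uniformly in $\chi\in\mathcal M$. The projection inequality

$$Q_f(\psi)-Q_f(\psi_{f,n})\ge\|\psi-\psi_{f,n}\|_f^2\qquad(\psi\in A_n^{-1}\tanh+A_n\mathcal M)$$

shows that their minimizers in $\mathcal M$ are at negligible $L^2(P_f)$ distance. By (6) and (T1),

$$U(x,f)=\mu_x(\psi_{g,n'})+o(N^{-1/2}).$$

Applying (17) to $\psi_{g,n'}/(2A_{n'})\in\mathcal H$ completes the proof. ∎

**Construction of the functional.** By Lemma 3.3, there are $n_0$ and nonnegative numbers $\varepsilon_n=o(n^{-1/2})$ such that typical pairs of sizes $n,n'\ge n_0$ satisfy

$$U(x,f)-\varepsilon_n\le U(y,g)+\varepsilon_{n'}+\sup_{\mathcal F_\infty}(z_x-z_y).\tag{21}$$

Define

$$\Phi(z)=\inf_{(y,g)}\ \sup_{\psi\in\mathcal F_\infty}\{z(\psi)-z_y(\psi)+U(y,g)+\varepsilon_{n'}\},$$

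where the infimum runs over all typical pairs of all sizes $n'\ge n_0$. This has the form (3) and depends on neither $n$ nor $f$.

If $(x,f)$ is typical of size $n\ge n_0$, then (21) and the choice $(y,g)=(x,f)$ give

$$|\Phi(z_x)-U(x,f)|\le\varepsilon_n.\tag{22}$$

Thus $\Phi$ is finite at some point. As an infimum of equivariant $1$-Lipschitz maps, it is finite everywhere and satisfies (B) with $L=1$. The map $x\mapsto z_x$ is $1$-Lipschitz for the supremum norms, so $\Phi(\Theta_n)$ is measurable. Lemma 3.2, (15) and (22) prove the theorem. ∎
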